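# How Far Multiplicative Updates for the Matrix Mechanism Can Be Accelerated: A Lower Bound and a Matching Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rush proved that iterating $\phi(v)=\operatorname{diag}((D_v^{1/2}MD_v^{1/2})^{1/2})$ converges globally to the maximizer of the matrix mechanism potential, and that a modified step is about twice as fast. We determine, up to logarithms, how much more can be gained from evaluations of $\phi$. Both iterations can need $\Omega(\varepsilon^{-1}\log N)$ steps to reach relative accuracy $\varepsilon$. We prove that every randomized method, given $\phi$ to precision polynomial in $\varepsilon$, needs $\Omega(\varepsilon^{-1/2}/\log(1/\varepsilon))$ evaluations. We then attain this limit: $O(\varepsilon^{-1/2}\log^5(N/\varepsilon))$ evaluations produce a $(1+\varepsilon)$-optimal mechanism, whatever the condition number of $M$.

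## 1 The Problem and its Brief History

Fix a positive definite $M\in\mathbb R^{N\times N}$. For $v\in\mathbb R^N_{++}$ and $D_v=\operatorname{diag}(v)$, put
$$S(v)=(D_v^{1/2}MD_v^{1/2})^{1/2},\qquad \phi(v)=\operatorname{diag}S(v),\qquad J(v)=2\operatorname{Tr}S(v)-\sum_i v_i .$$
We ask how many evaluations of $\phi$ it takes to find $v$ with $J(v)\ge(1-\varepsilon)J^*$, where $J^*=\max J$.

The map comes from Denisov et al. [D+22]. The value $J^*$ is the minimum over $X\succ0$ of
$$\operatorname{err}(X)=\operatorname{Tr}(MX^{-1})\max_iX_{ii},$$
the squared error of a matrix mechanism at a fixed privacy level. They proved that the iterates of $\phi$ converge locally. Rush [R26] proved global convergence, both for $\phi$ and for the entrywise update $\psi(v)=\phi(v)^2/v$, and found that $\psi$ needs about half as many steps. It is natural to ask where such savings end.

Two kinds of quantitative guarantee precede ours. Brahmachari, Rubboli and Tomamichel [BRT23] showed that $\psi$ shrinks the gap by the factor $1-\kappa^{-3/2}$, where $\kappa$ is the condition number of $M$. Afham [A26] extended this rate to a projected iteration for more general Bures problems. Without a bound on $\kappa$, the averaging argument for multiplicative updates [CCLY19, Z22] gives $O(\varepsilon^{-1}\log N)$ steps. We know of no better guarantee that is free of $\kappa$ and polylogarithmic in $N$, and of no lower bound for general methods.

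We show that the right exponent of $1/\varepsilon$ is $1/2$. Theorem 1 is the lower bound, and it places no restriction on how a method chooses its queries. Theorem 2 is the matching algorithm.

## 2 Theoretical Analysis

### 2.1 Basic Properties

Products, powers and inequalities of vectors are entrywise. The letters $c,C$ denote positive absolute constants, which may change from line to line.

**Definition 1 (Methods).** A *method* knows $N$, adaptively queries points $v\in\mathbb R^N_{++}$, and outputs a point. At *precision* $\delta$, each query is answered by an adversarially chosen $\hat\phi$ with $|\hat\phi-\phi(v)|\le\delta\phi(v)$. The method has *accuracy* $\varepsilon$ if, for every $M$ and every such way of answering, its output satisfies $J(v)\ge(1-\varepsilon)J^*$ with probability at least $2/3$.

Write
$$f(v)=\operatorname{Tr}S(v),\qquad X(v)=D_v^{-1/2}S(v)D_v^{-1/2},\qquad g(v)=\operatorname{diag}X(v)=\phi(v)/v .$$
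Then $f(v)=\langle g(v),v\rangle=\operatorname{Tr}(MX(v)^{-1})$. The function $f$ is nondecreasing, homogeneous of degree $1/2$, and continuous on the closed orthant.

From [R26] we use that $J$ is concave, that $\nabla J=g-1$, and that
$$J(v)\le\|\psi(v)\|_1\le J(\psi(v)).\tag{1}$$
The middle term is the maximum of Rush's surrogate. The tangent plane of $J$ at $y$ is
$$J_y(x)=f(y)+\langle g(y)-1,x\rangle\ge J(x).$$

**Lemma 1 (Duality).** *For $v,y>0$ and $X\succ0$,*
$$f(v)^2\le f(y)\langle g(y),v\rangle,\qquad J(v)\le f(v)^2/\|v\|_1\le J^*\le\operatorname{err}(X).$$

*Proof.* We have $f(v)=\|M^{1/2}X^{-1/2}\cdot X^{1/2}D_v^{1/2}\|_*$, so Cauchy–Schwarz gives $f(v)^2\le\operatorname{Tr}(MX^{-1})\operatorname{Tr}(D_vX)$. Taking $X=X(y)$ gives the first claim. The second follows because $\max_{t>0}J(tv)=f(v)^2/\|v\|_1$. ∎

**Lemma 2 (Derivatives).** *Let $R_t=(D_v+t^2M^{-1})^{-1}$ and $H=-\nabla^2J$. Then*
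$$g(v)=\frac2\pi\int_0^\infty\operatorname{diag}R_t\,dt,\qquad H(v)=\frac2\pi\int_0^\infty R_t\odot R_t\,dt .$$
*Each $g_i$ is positive, nonincreasing and log-convex. The matrix $H$ is positive semidefinite, entrywise nonnegative and homogeneous of degree $-3/2$. If $w\ge v$, then $H(w)\preceq H(v)$.*

*Proof.* Multiply $S=\frac2\pi\int_0^\infty(I+t^2S^{-2})^{-1}dt$ on both sides by $D_v^{-1/2}$ to get the first formula. Differentiating gives the second.

The function $1/(R_t)_{ii}=\min\{x^\top(D_v+t^2M^{-1})x:x_i=1\}$ is concave in $v$. Hence $(R_t)_{ii}$ is log-convex, and integration preserves log-convexity. Finally, $R_t$ decreases in the Loewner order as $v$ grows. By the Schur product theorem, so does $R_t\odot R_t$. ∎

We first record the speed of the two known iterations.

**Proposition 1.** *For $N\ge2$ and $\varepsilon\le1/8$, there is $M\succ0$ on which the iterates of $\phi$ and of $\psi$, started at $\mathbf 1$, satisfy $J<(1-\varepsilon)J^*$ for the first $(\log N)/(16\varepsilon)$ steps.*

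*Proof.* Take $M=bb^\top$ with $b_1^2=1$ and $b_i^2=1-4\varepsilon$ for $i>1$. Then $f(v)^2=\sum_i b_i^2v_i$, $g_i=b_i^2/f$ and $J^*=1$. Each step multiplies $v_1/v_i$ by at most $(1-4\varepsilon)^{-2}\le e^{16\varepsilon}$. In the stated range we therefore have $v_1\le\frac23\|v\|_1$, and Lemma 1 gives $J(v)\le1-4\varepsilon/3$. By continuity, we may add a small multiple of $I$ to $M$. ∎

### 2.2 The Symmetric Case

The obstruction is easiest to see for *symmetric* methods. These are deterministic methods that assign equal values to any two coordinates that have agreed in all earlier queries and answers. From a constant start, this covers both iterations above, as well as momentum, line search, Anderson mixing and L-BFGS.

Let $n$ be even. We arrange the coordinates in levels $\ell=1,\dots,n-1$. Write $m_\ell$ for the total mass of $v$ on level $\ell$, and set $m_0=m_n=0$. For $\mu\in\{0,2\}$ define
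$$F_\mu(m)=\sum_{r=0}^{n-1}\Big(m_r+m_{r+1}+\frac\mu n\|m\|_1\Big)^{1/2}.$$
This is at most $\sqrt{(2+\mu)n\|m\|_1}$, with equality when the mass is spread evenly over the odd levels. A good solution must get the parity right everywhere.

**Lemma 3 (Parity).** *If $m_\ell\le m_{\ell+1}$ for some odd $\ell$, then*
$$F_\mu(m)\le\Big(1-\frac1{128n^2}\Big)\sqrt{(2+\mu)n\|m\|_1}.$$

*Proof.* Scale so that $\|m\|_1=n$. Put $s=2+\mu$ and $\xi_r=m_r+m_{r+1}-2$, so that $\sum_r\xi_r=0$. We have
$$\xi_0-\xi_1+\dots+\xi_{\ell-1}=m_\ell-2\le-1+\xi_\ell/2,$$
and hence $\sum_r|\xi_r|\ge1$. By Cauchy–Schwarz,
$$1\le\sum_r(\sqrt{s+\xi_r}-\sqrt s)^2\sum_r(\sqrt{s+\xi_r}+\sqrt s)^2\le(2sn-2\sqrt s\,F_\mu)\,4sn .$$
Rearrange and use $s\le4$. ∎

Our examples have the form $M=B^\top B+\tau I$. For such matrices,
$$\operatorname{Tr}(BD_vB^\top)^{1/2}\le f(v)\le\sum_j\sqrt{(BD_vB^\top)_{jj}}+\sqrt{\tau N\|v\|_1}.\tag{2}$$
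Indeed, $Y\mapsto\operatorname{Tr}Y^{1/2}$ is monotone and subadditive, and it is at most $\sum_jY_{jj}^{1/2}$.

**Proposition 2.** *In dimension $N=2(n-1)$, no symmetric method attains accuracy $1/(128n^2)$ with $n/2-2$ evaluations, even if they are exact.*

*Proof.* Let $e_0,\dots,e_{n-1}$ be orthonormal, and give level $\ell$ the two columns $e_{\ell-1}\pm e_\ell$ of $B$. Rotating each level by $45^\circ$ turns $M$ into a direct sum of identical $2\times2$ blocks joining consecutive levels, plus a scalar at each end.

If $v$ is constant within levels, this rotation fixes $D_v$. So $\phi(v)$ is constant within levels too. For $2\le\ell\le n-2$, its value on level $\ell$ is one fixed function of the values of $v$ on levels $\ell-1,\ell,\ell+1$.

By induction, the point chosen after $k$ evaluations is constant across levels $k+1,\dots,n-1-k$. For $k\le n/2-2$ there are at least three such levels, so Lemma 3 applies with $\mu=0$. Meanwhile the indicator of the odd levels shows $J^*\ge2n$. Lemma 1 and (2) finish the proof when $\tau$ is small. ∎

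### 2.3 The General Case

A general method can break the ties within a level. The square root then couples distant levels, and the argument above fails. To repair it, we hide the levels at random and couple all of them weakly to each other. This coupling forces the influence of one level on another to decay exponentially, for every query.

**Theorem 1.** *For all $\varepsilon,\delta\in(0,c)$ there is a dimension $N\le(\varepsilon\delta)^{-C}$ in which every randomized method of accuracy $\varepsilon$ at precision $\delta$ needs at least*
$$\frac{c}{\sqrt\varepsilon\,\log(1/(\varepsilon\delta))}$$
*evaluations of $\phi$ in the worst case.*

*Proof.* Let $n$ be the largest even integer with $128n^2\le1/\varepsilon$. For a sufficiently large absolute constant $C_0$, set
$$d=\lceil n^{C_0}\delta^{-4}\rceil,\qquad N=n^6d,\qquad\tau=n^{-10},\qquad \rho=\lceil5\log d\rceil .$$
In Steps 1–4, the constants $C$ do not depend on $C_0$.

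#### Step 1: The Random Instance

For $0\le r<n$ and $1\le\ell<n$, let $a_{r\ell}=\mathbf 1[r\in\{\ell-1,\ell\}]+2/n$. Each coordinate $i$ receives an independent uniform level $\ell_i$. Its column $b_i$ consists of $n$ blocks of length $d$. The entries of block $r$ are $\pm\sqrt{a_{r\ell_i}/d}$, with independent uniform signs. Thus $\|b_i\|^2=4$. Put $M=B^\top B+\tau I$.

Let $Y=\sum_{\ell_i\text{ odd}}b_ib_i^\top$. Then $\mathbb EY=yI$ with $y=2N/((n-1)d)$, and $\mathbb E\|Y-yI\|_F^2\le16N$. Moreover,
$$\operatorname{Tr}Y^{1/2}\ge nd\sqrt y\,\Big(1-\frac{\|Y-yI\|_F}{y\sqrt{nd}}\Big),$$
and the fraction has expectation $O(n^{-5/2})$. The number of coordinates on odd levels has mean $Nn/(2(n-1))$ and variance at most $N$. By Lemma 1 and (2), with probability $1-o(1)$ as $n\to\infty$,
$$J^*\ge4nd\,(1-n^{-9/4}).\tag{3}$$

On the other hand, (2) gives $f(v)\le\sqrt d\,F_2(m)+n^{-2}\sqrt{d\|v\|_1}$ for every $v$. So for large $n$, on the event (3), Lemmas 1 and 3 give
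$$m_\ell\le m_{\ell+1}\text{ for some odd }\ell\quad\Longrightarrow\quad J(v)<(1-\varepsilon)J^*.\tag{4}$$

#### Step 2: The Answer to One Query

Fix $v$ and $t>0$. Define
$$w_i=\frac{v_i}{t^2+\tau v_i}\le n^{10},\qquad Q=\Big(I+\sum_jw_jb_jb_j^\top\Big)^{-1}.$$
Let $Q_i$ be the same inverse with term $i$ omitted, and let $\sigma_i(t)=b_i^\top Q_ib_i$.

The entry $(R_t)_{ii}$ is the logarithmic derivative in $v_i$ of
$$\det(t^2I+D_v^{1/2}MD_v^{1/2})=\det(Q^{-1})\prod_j(t^2+\tau v_j).$$
As a function of $v_i$, this determinant is proportional to $t^2+v_i(\tau+\sigma_i)$. Therefore
$$g_i(v)=\frac2\pi\int_0^\infty\frac{\tau+\sigma_i(t)}{t^2+v_i(\tau+\sigma_i(t))}\,dt\ \ge\ \sqrt{\tau/v_i}.\tag{5}$$
The derivative of the integrand in $\sigma_i$ is at most $1/(t^2+\tau v_i)$. So if $\hat g_i$ is obtained by substituting a random function $\hat\sigma_i\ge0$ in (5), Minkowski's inequality gives
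$$\|\hat g_i/g_i-1\|_{L^4}\le\tau^{-1}\sup_t\|\hat\sigma_i(t)-\sigma_i(t)\|_{L^4}.\tag{6}$$
This holds however widely the entries of $v$ are spread.

Now let $\mathcal I=[\ell_-,\ell_+]$ be an interval of at least $n/2$ levels. Condition on which coordinates have levels outside $\mathcal I$, and on those levels. The columns remain independent, and the remaining levels are uniform on $\mathcal I$. Until the end of Step 3, all expectations are conditional. We write $U\approx V$ when $\|U-V\|_{L^4}\le n^Cd^{-1/2}$, uniformly in $v$, $t$ and the conditioning.

Let $\Pi_r$ be the projection onto block $r$. Define the deterministic numbers
$$\gamma_r=\frac1d\,\mathbb E\operatorname{Tr}(\Pi_rQ),\qquad\bar\gamma=\frac1n\sum_r\gamma_r,\qquad s_\ell=\sum_ra_{r\ell}\gamma_r=\gamma_{\ell-1}+\gamma_\ell+2\bar\gamma .$$

The matrix $Q_i-Q$ has rank at most one and lies between $0$ and $I$. Hence changing one column changes $\operatorname{Tr}(\Pi_rQ)$ by at most $1$. By McDiarmid's inequality, this trace is within $O(\sqrt N)$ of its mean in $L^4$. It follows that $\operatorname{Tr}(\Pi_rQ_i)/d\approx\gamma_r$.

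For a uniform sign vector $\zeta$ and a fixed matrix $W$, the Hanson–Wright inequality gives $\|\zeta^\top W\zeta-\operatorname{Tr}W\|_{L^4}\le C\|W\|_F$. Apply it to the signs of $b_i$, which are independent of $Q_i$. The relevant Frobenius norm is at most $(2/d)\sqrt{nd}$, so
$$b_i^\top\Pi_rQ_ib_i\approx a_{r\ell_i}\gamma_r,\qquad\text{and, summing over }r,\qquad\sigma_i\approx s_{\ell_i}.\tag{7}$$

#### Step 3: Distant Levels Look Alike

We have $I=Q+\sum_iw_iQb_ib_i^\top$ and $Qb_i=Q_ib_i/(1+w_i\sigma_i)$. Take the trace against $\Pi_r/d$, take expectations, and use (7). The result is
$$1\approx\gamma_r\Big(1+\sum_\ell a_{r\ell}h_\ell(s_\ell)\Big),\qquad h_\ell(s)=\frac1d\sum_i\Pr(\ell_i=\ell)\frac{w_i}{1+w_is}.$$
In particular, $n^{-C}\le\gamma_r\le1$.

All levels in $\mathcal I$ share one function $h_\ell=h$. It is convex and nonincreasing, and $sh(s)$ is nondecreasing. Put $h_*=1+\frac2n\sum_\ell h_\ell(s_\ell)$. Whenever $r,r+1\in\mathcal I$,
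$$\log\gamma_r\approx-\log\big(h_*+h(s_r)+h(s_{r+1})\big).\tag{8}$$

Every $s_\ell$ is at least $2\bar\gamma$, and the average of $s_\ell$ over $\mathcal I$ is at most $8\bar\gamma$. By Jensen's inequality,
$$h_*\ge h(8\bar\gamma)\ge h(2\bar\gamma)/4 .$$
Consequently, for $s\ge2\bar\gamma$, the derivative of $\log(h_*+2h(s))$ with respect to $\log s$ lies in $[-8/9,0]$.

Let $\Delta_j$ be the maximum minus the minimum of $\log\gamma_r$ over $\ell_--1+j\le r\le\ell_+-j$. For $j\ge1$ and $r$ in this range, the numbers $\log s_r$ and $\log s_{r+1}$ all lie in one interval of length $\Delta_{j-1}$. So (8) gives
$$\Delta_j\le\tfrac89\Delta_{j-1}+n^Cd^{-1/2}.$$
Since $\Delta_0\le C\log n$ and $(8/9)^\rho\le d^{-1/2}$, we conclude that
$$s_\ell\approx s_{\ell'}\qquad\text{for all }\ell,\ell'\in[\ell_-+\rho,\ell_+-\rho].\tag{9}$$

#### Step 4: Adaptive Queries

Suppose a method makes $k\le n/(5\rho)$ queries, and fix its random bits. For $0\le j\le k$, let $\mathcal I_j=[1+j\rho,\,n-1-j\rho]$. Each of these intervals has at least $n/2$ levels. Let $\mathcal F_j$ record the coordinates with levels outside $\mathcal I_j$, together with those levels.

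We define an *ideal run* by induction. The query made after $j$ answers is $\mathcal F_j$-measurable. Form its functions $s_\ell(t)$, conditionally on $\mathcal F_j$. Answer with $v\hat g$, where $\hat g$ is given by (5) with
$$\hat\sigma_i=\begin{cases}s_{\ell_i}&\text{if }\ell_i\notin\mathcal I_{j+1},\\ s_{n/2}&\text{if }\ell_i\in\mathcal I_{j+1}.\end{cases}$$
This answer is $\mathcal F_{j+1}$-measurable, so the induction continues.

By (6), (7) and (9), the relative error of each entry has $L^4$ norm at most $n^Cd^{-1/2}$. The probability that any entry of any answer violates precision $\delta$ is therefore at most $nN\,n^{4C}d^{-2}\delta^{-4}$. This is $o(1)$ for large $C_0$.

The adversary returns the ideal answer when it is admissible, and the exact answer otherwise. This rule does not use the method's random bits. The true and ideal runs agree with probability $1-o(1)$.

The ideal output is $\mathcal F_k$-measurable. Choose an odd $\ell$ with $\ell,\ell+1\in\mathcal I_k$. Exchanging these two levels preserves the conditional distribution, so $m_\ell\le m_{\ell+1}$ has probability at least $1/2$. By (3) and (4), the method succeeds with probability at most $1/2+o(1)$ on the random instance. Hence it succeeds with probability below $2/3$ on some fixed instance. ∎

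### 2.4 Attaining the bound: the potential as its own regularizer

**Theorem 2.** *Let $N\ge2$, $0<\varepsilon\le1/2$ and $0\le\delta\le c\,\varepsilon^4/\log^8(N/\varepsilon)$. There is a symmetric method that, for every $M\succ0$, uses*
$$O\big(\varepsilon^{-1/2}\log^5(N/\varepsilon)\big)$$
*evaluations at precision $\delta$ and returns $v$ with $J(v)\ge(1-\varepsilon)J^*$. It also returns convex weights on its query points $y$ for which the average $\bar X$ of the matrices $X(y)$ has $\operatorname{err}(\bar X)\le(1+\varepsilon)J^*$.*

*Proof.* We use $\psi$ to find a roughly optimal point, build a regularizer from $J$ near that point, and run a momentum scheme that halves the gap.

Choose integers $L=O(\log(N/\varepsilon))$ and $T=\lceil CL/\sqrt\varepsilon\rceil$ such that $T\ge200L$ and $e^L\ge NT^2$. Put
$$\theta=1/T,\qquad\beta=21L\theta^2,\qquad p=1+1/L,\qquad Z=[e^{-L},e^L]^N .$$
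Our assumption gives $\delta\le\theta^8$. Each evaluation yields estimates $g^-\le g\le g^+\le(1+3\delta)g^-$.

#### Step 1: Anchors

Suppose $J^*\le1$. Call $v$ an *anchor* if $g(v)\le1+\theta$ and $\|v\|_1\le J^*+\theta^2$. For an anchor, $J^*\le\operatorname{err}(X(v))\le(1+\theta)f(v)$. Together with $2f(v)=J(v)+\|v\|_1$, this gives
$$J^*-\theta\le f(v)\le J^*+\theta^2,\qquad J(v)\ge J^*-3\theta.\tag{10}$$

From any $x>0$, we can reach an anchor $v$ with $J(v)\ge J(x)-\theta^2$ in $O(LT)$ evaluations. Set $w^0=x$ and
$$w^{j+1}=g^+(w^j)^2w^j+\theta^4/N ,$$
and let $v$ be the average of $w^1,\dots,w^{2LT}$.

By (1), $w^{j+1}$ exceeds $\psi(w^j)$ by a nonnegative vector of mass at most $2\theta^4$. So $\|w^{j+1}\|_1\le J^*+2\theta^4$ and $J(w^{j+1})\ge J(w^j)-2\theta^4$. Averaging gives the bounds on $\|v\|_1$ and $J(v)$. By log-convexity,
$$g_i(v)^{4LT}\le\prod_{j=1}^{2LT}g_i(w^j)^2\le\frac{w_i^{2LT+1}}{w_i^1}\le2NT^4\le e^{2L},$$
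so $g(v)\le e^{\theta/2}\le1+\theta$.

We can also normalize $M$. Replacing $M$ by $tM$ multiplies $\phi$ by $\sqrt t$ and $J^*$ by $t$. Since $f(\mathbf 1)^2/N\le J^*\le f(\mathbf 1)^2$, one evaluation lets us assume $1/(2N)\le J^*\le1$. By (10), an anchor estimates $J^*$ to within $0.1$. While the estimate is below $0.4$, double $M$ and recompute it. After $O(L)$ rounds we have $0.3\le J^*\le1$, which we assume from now on. In particular, anchors have $J(v)\ge0$.

#### Step 2: The Regularizer

Fix an anchor $v$. For $u\ge0$ and $z\in Z$, define
$$\Omega(u)=T^2\big(J(v)-J(v+\theta u)\big)+2\|u\|_1,\qquad\omega(z)=\Omega(z^p).$$
The function $\Omega$ is convex and vanishes at $0$. Its Hessian is $H(v+\theta u)$, and its gradient is
$$q(u)=2+T\big(1-g(v+\theta u)\big)\in[1,T+2]^N .$$
Each $q_i$ is nondecreasing and concave, so $q(tu)\le tq(u)$ for $t\ge1$.

If $W$ is symmetric and entrywise nonnegative and $u>0$, then $h^\top Wh\le\sum_i(Wu)_ih_i^2/u_i$. Also $\int_0^1\nabla^2\Omega(tu)u\,dt=q(u)-q(0)$. Hence
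$$\int_0^1h^\top\nabla^2\Omega(tu)\,h\,dt\le\sum_iq_i(u)\frac{h_i^2}{u_i}.\tag{11}$$
We draw two consequences, both using the Loewner monotonicity of $H$.

First, if $u+h\ge0$, then $u+th\ge(1-t)u$ for $t\in[0,1]$. Taylor's formula and (11) give
$$\Omega(u+h)\le\Omega(u)+\langle q(u),h\rangle+\sum_iq_i(u)\frac{h_i^2}{u_i}.\tag{12}$$

Second, for $z,z'\in Z$ with difference $h=z'-z$ and midpoint $\bar z$,
$$\int_0^1(1-t)\,h^\top\nabla^2\Omega(z+th)\,h\,dt\le\frac12\sum_iq_i(\bar z)\frac{h_i^2}{\bar z_i}\le2e^2L\big(\omega(z)+\omega(z')-2\omega(\bar z)\big).\tag{13}$$
For the left inequality, use $z+th\ge2\min(t,1-t)\bar z$, pair $t$ with $1-t$, and apply (11). For the right one, convexity of $\Omega$ and of $t\mapsto t^{p-2}$ gives
$$\omega(z)+\omega(z')-2\omega(\bar z)\ge\big\langle q(\bar z^p),z^p+(z')^p-2\bar z^p\big\rangle\ge\frac1{4L}\sum_iq_i(\bar z^p)\bar z_i^{p-2}h_i^2 .$$
Now use $\bar z^{p-1}\ge1/e$, which also implies $q(\bar z)\le e\,q(\bar z^p)$.

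#### Step 3: Solving the Regularized Problem

Let $\Gamma(u)=\langle q(u),u\rangle-\Omega(u)\ge0$.

**Lemma 4.** *Let $P(z)=\langle\alpha,z\rangle-\omega(z)$, where $\|\alpha\|_\infty\le T^2$ and $P^*=\max_ZP\le3/\beta$. With $O(L^3)$ evaluations we can find $z\in Z$ and a finitely supported distribution $\pi$ on $\mathbb R^N_+$ such that*
$$P(z)\ge P^*-\theta,\qquad\alpha\le3\,\mathbb E_\pi q,\qquad\mathbb E_\pi\Gamma\le P(z)+3 .$$

*Proof.* Put $K=L+1$ and $\eta=1/(48K^2)$. For $\lambda>0$ let
$$\chi(\lambda)=\max_{z\in Z}\ \langle\alpha,z\rangle-\langle\lambda,z^p\rangle .$$
The maximizer $z$ is $(\max(\alpha,0)/(p\lambda))^L$, clipped to $Z$. With $u=z^p$ we have $\nabla\chi=-u$. Moreover, $\log u_i$ is a nonincreasing $K$-Lipschitz function of $\log\lambda_i$.

Using $g^+$ in the formula for $q$ gives an estimate $\hat q$ with $q-\nu\le\hat q\le q$, where $\nu=4\theta^7$. Start with $\pi$ concentrated at $e^K\mathbf 1$ and with $\lambda=\hat q(e^K\mathbf 1)$. Then repeat the following: compute $u$ from $\lambda$, set
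$$\lambda\leftarrow(1-\eta)\lambda+\eta\hat q(u),$$
and mix the point $u$ into $\pi$ with weight $\eta$. Throughout, $\frac12\le\lambda\le\mathbb E_\pi q$.

*An invariant.* We always have $q(u)\le3K\lambda$. This holds initially. In one step, $u$ grows by a factor of at most $(1-\eta)^{-K}\le1+2K\eta$, and hence so does $q(u)$. The ratio $r=q_i/\lambda_i$ therefore becomes at most
$$\frac{(1+2K\eta)r}{1-\eta+\eta(1-\nu)r}.$$
This expression increases with $r$, and it is at most $3K$ at $r=3K$.

*The gap.* By convexity, $\Omega(u')\ge\langle\lambda,u'\rangle-\mathbb E_\pi\Gamma$ for all $u'\ge0$. Hence $U=\chi(\lambda)+\mathbb E_\pi\Gamma$ is an upper bound on $P^*$. Put
$$G=U-P(z)=\mathbb E_\pi\Gamma+\Omega(u)-\langle\lambda,u\rangle .$$
Write $q=q(u)$. Taking $u'=u+u(\lambda-q)/(2q)$ and using (12) gives
$$G\ge\sum_i\frac{u_i(q_i-\lambda_i)^2}{4q_i}.\tag{14}$$

We have $\alpha_iz_i\ge p\lambda_iu_i$ unless $z_i=e^{-L}$. In that case the inequality fails by at most $2T^2e^{-L}\le2/N$. So $\chi\ge\langle\lambda,u\rangle/L-2$, and
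$$\chi\ge-2,\qquad\|u\|_1\le2L(U+2)\le2L(3/\beta+G+2).\tag{15}$$

*Progress.* Along a step, the Hessian of $\chi$ is almost everywhere at most $\operatorname{diag}(2Ku/\lambda)$. Thus the next value of $U$ satisfies
$$\begin{aligned}U'&\le U-\eta G+\eta\langle q-\hat q,u\rangle+\eta^2K\sum_i\frac{u_i(\hat q_i-\lambda_i)^2}{\lambda_i}\\&\le U-\frac\eta2G+2\eta\nu\|u\|_1\ \le\ U-\frac\eta4G+\eta\theta^4 .\end{aligned}$$
The second inequality uses the invariant, (14), and $(\hat q_i-\lambda_i)^2\le2(q_i-\lambda_i)^2+2\nu^2$. The third uses (15).

Initially $G\le e^{O(L)}$, and always $G\ge U-P^*\ge0$. So after $O(L^3)$ steps, $U-P^*\le5\theta^4$. Since $U'\ge P^*$, the last display then gives $G\le24\theta^4/\eta\le\theta$. This proves the first claim, and the third follows from $\chi\ge-2$.

Finally, (15) gives $\|u\|_1<T^2\le e^L$, so no coordinate is clipped from above. Hence $\alpha\le p\lambda z^{p-1}\le pe\lambda\le3\lambda$. ∎

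#### Step 4: Momentum

Let $A_k=1+k\theta$ and $x_0=v$. For $0\le k\le T$ define
$$\Lambda_k(z)=\theta\sum_{j<k}\Big(f(y_j)+\langle g^-(y_j)-1,z\rangle\Big)-\beta\omega(z).$$
Let $z_k$ be the output of Lemma 4 for $\alpha=\frac\theta\beta\sum_{j<k}(g^-(y_j)-1)$. It maximizes $\Lambda_k$ over $Z$ up to an error of $\beta\theta$. For $k<T$, the iterates are
$$y_k=\frac{A_kx_k+\theta z_k}{A_{k+1}},\qquad x_{k+1}=\frac{A_kx_k+\theta z_{k+1}}{A_{k+1}} .$$

We show by induction that Lemma 4 applies at each step and that
$$\Lambda_k(z_k)\le A_kJ(x_k)-J(v)+2k\beta\theta.\tag{16}$$
For $k=0$, both claims hold because $\Lambda_0\le0$.

Now take any $z'\in Z$. Put $x'=(A_kx_k+\theta z')/A_{k+1}$ and $\bar z=(z_k+z')/2$. Since $A_kx_k\ge v$, Lemma 2 gives
$$H\big((A_kx_k+\theta z)/A_{k+1}\big)\preceq A_{k+1}^{3/2}\,\nabla^2\Omega(z).$$
We have $A_{k+1}\le2$ and $\beta\ge2\sqrt2e^2L\theta^2$. So Taylor's formula and (13) give
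$$\begin{aligned}A_{k+1}\big(J_{y_k}(x')-J(x')\big)&\le\beta\big(\omega(z_k)+\omega(z')-2\omega(\bar z)\big)\\&=2\Lambda_k(\bar z)-\Lambda_k(z_k)-\Lambda_k(z')\\&\le\Lambda_k(z_k)-\Lambda_k(z')+2\beta\theta .\end{aligned}$$
Because $J_{y_k}$ is affine and lies above $J$,
$$\Lambda_{k+1}(z')-\Lambda_k(z')\le\theta J_{y_k}(z')\le A_{k+1}J_{y_k}(x')-A_kJ(x_k).$$
Combining these two displays with (16) gives
$$\Lambda_{k+1}(z')\le A_{k+1}J(x')-J(v)+2(k+1)\beta\theta .$$

The right side is at most $3$ for every $z'$, so the next subproblem has $P^*\le3/\beta$. Also $y_j\ge v/2$ implies $g(y_j)\le2$, so $\|\alpha\|_\infty\le T^2$. Thus Lemma 4 applies, and taking $z'=z_{k+1}$ completes the induction.

#### Step 5: Recovering the Mechanism

Let $\bar f,\bar g$ be the averages of $f,g$ over $y_0,\dots,y_{T-1}$. Let $\pi$ come from the last use of Lemma 4, and let $f',g'$ be the $\pi$-averages of $f(v+\theta u)$ and $g(v+\theta u)$. With $s=3\beta T\le1$, define
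$$\bar X=\frac1{1+s}\Big(\frac1T\sum_{k<T}X(y_k)+s\,\mathbb E_\pi X(v+\theta u)\Big).$$

The inequality $\alpha\le3\mathbb E_\pi q$ gives $\bar g/(1+3\delta)-1\le6\beta+s(1-g')$. Hence
$$\operatorname{diag}\bar X=\frac{\bar g+sg'}{1+s}\le1+O(\beta).\tag{17}$$

For $y=v+\theta u$, Lemma 1 gives
$$\Gamma(u)=T^2\big(f(y)+\langle g(y),v\rangle-2f(v)\big)\ge T^2\,\frac{(f(y)-f(v))^2}{f(y)} .$$
Put $V=2J(x_T)-J(v)\le2$. By Jensen's inequality, Lemma 4 and (16),
$$\bar f+21L\,\frac{(f'-f(v))^2}{f'}\le\bar f+\beta\,\mathbb E_\pi\Gamma\le\Lambda_T(z_T)+3\beta\le V+5\beta .$$
Since $f(v)\le2$, this forces $f'\le3$. We also have
$$s(f'-f(v))\le7L(f'-f(v))^2+\frac{s^2}{28L},\qquad\frac{s^2}{28L}\le7\beta .$$
By (10) and convexity of $X\mapsto\operatorname{Tr}(MX^{-1})$, it follows that
$$(1+s)\operatorname{Tr}(M\bar X^{-1})\le\bar f+sf'\le V+sJ^*+O(\beta).$$
With (17), this says $(1+s)(\operatorname{err}(\bar X)-J^*)\le V-J^*+O(\beta)$. The left side is nonnegative by Lemma 1, so
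$$J^*\le\operatorname{err}(\bar X)\le2J(x_T)-J(v)+O(\beta).\tag{18}$$

In particular, $J^*-J(x_T)\le\frac12(J^*-J(v))+O(\beta)$. Pass from $x_T$ to a new anchor by Step 1, and repeat. After $L$ stages the anchor has gap $O(\beta)$. By (18), one more stage gives $\operatorname{err}(\bar X)\le J^*+O(\beta)$.

Both errors are at most $\varepsilon J^*$ if the constant in $T$ is large enough. Each stage costs $O(TL^3)$ evaluations, for a total of $O(L^5/\sqrt\varepsilon)$. ∎

**Do standard results in optimization give these bounds?** Not as far as we can see. The classical $\Omega(\varepsilon^{-1/2})$ bound [N04] lets the adversary choose any smooth convex function, while ours may choose only $M$. In the other direction, $\nabla J$ is not Lipschitz on the orthant. One can control the curvature relative to entropy, but relative smoothness alone does not in general allow Bregman methods to be accelerated [DTAB22]. Theorem 2 relies on the additional sign and monotonicity properties in Lemma 2.

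## 3 Conclusion

Fix $a\ge5$, take precision $\delta=\varepsilon^a$, and allow dimensions up to a sufficiently large power of $1/\varepsilon$. Theorems 1 and 2 then show that the optimal number of evaluations of $\phi$ is $\varepsilon^{-1/2}$, up to logarithmic factors. The iterations of [R26] can be improved quadratically in $1/\varepsilon$, and no further.

Three limits should be kept in view. With exact evaluations, our lower bound covers only symmetric methods. Neither lower bound concerns algorithms that use the entries of $M$ in other ways. Finally, we have not optimized the logarithms in Theorem 2, and we make no claim about its speed in practice.

## 4 Acknowledgments

Several ingredients are borrowed. The path obstruction is in the spirit of Nesterov's example [N04], and revealing a random partition layer by layer follows Balkanski and Singer [BS18]. The derivation of (8) is the standard resolvent computation for random matrices with a variance profile [HLN07].

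In the algorithm, the anchors combine Rush's ascent inequality with the averaging argument of [CCLY19, Z22]. The diagonal bound behind (11) is due to Lee and Seung [LS01]. The momentum scheme is a form of Nesterov's estimate sequence method [N04], and the inner loop is a generalized conditional gradient method [B15]. Regularizers whose weights depend on the instance appear in Sherman's work [S17].
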